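# THE COST OF OMITTING THE PROJECTOR DERIVATIVE IN RIEMANNIAN STOCHASTIC OPTIMIZATION ON COMPACT SUBMANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hessian-corrected momentum on a compact submanifold brings the expected squared Riemannian gradient norm below $\epsilon$ with $\mathcal O(\epsilon^{-3/2})$ samples. Its correction contains a derivative of the tangent projector, which uses the normal component of the gradient. We determine the worst-case cost of doing without this component. Consider algorithms that see only projected stochastic gradients and projected Hessian–vector products, and that use each sample at one point. With Lipschitz Hessians and bounded noise variance, their optimal dimension-free complexity on the manifold of rank-one projectors is $\widetilde\Theta(\epsilon^{-5/3})$. The lower bound covers randomized algorithms and holds with exact projected Hessians, additive Gaussian gradient noise and dimension $\mathcal O(\log(1/\epsilon))$. With a Lipschitz $p$th derivative, the optimal exponent is $\frac32+\frac1{2p+2}$. The upper bound holds on every compact submanifold, with a constant depending on its geometry. On Stiefel manifolds $\mathrm{St}(d,r)$ with $d\ge\max\{2r,3\}$, the same restricted information suffices for $\widetilde{\mathcal O}(\epsilon^{-3/2})$ complexity.

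## 1 INTRODUCTION

We consider the oracle complexity of stochastic optimization over a compact embedded submanifold $\mathcal M$. Each of $n$ nodes samples its own loss, and together they seek a stationary point of

$$\min_{x\in\mathcal M}\ F(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x):=\mathbb E[F_i(x;\xi_i)].\tag{1.1}$$

The method DPRSHCM of Anonymous (2027) reaches $\mathbb E\|\operatorname{grad}F\|^2\le\epsilon$ with $\mathcal O(\epsilon^{-3/2})$ samples per node, and evaluates each sample at only one point. Writing $P_x$ for the tangent projector, its momentum correction along a tangent displacement $u$ is

$$\underbrace{DP(x)[u]\,\nabla F_i(x;\xi)}_{\text{projector derivative}}+\underbrace{P_x\nabla^2F_i(x;\xi)[u]}_{\text{projected Hessian–vector product}}.\tag{1.2}$$

The first term needs the normal component of the gradient, which can be expensive to form in high codimension. Some low-rank solvers omit the corresponding curvature term and differentiate only along tangent spaces (Novikov et al., 2022). The ablation in Anonymous (2027, Appendix F.4) finds that omitting the first term hurts on PCA and changes little on matrix completion.

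An ablation tests one recursion. It leaves open whether a different algorithm could attain the same rate from tangent information alone. We show that in general none can. Throughout, each sample is used at one point, the noise has bounded variance, and communication is free.

We prove the following results.

- **A lower bound without the normal gradient.** On the manifold $\mathrm{Gr}(d,1)$ of rank-one projectors, every randomized algorithm using only projected gradients and projected Hessian–vector products (HVPs) needs $\widetilde\Omega(\epsilon^{-5/3})$ samples for objectives with Lipschitz Hessians. Under smoothness of order $p$, the exponent is $\frac32+\frac1{2p+2}$. The hard instances have $d=\mathcal O(\log(1/\epsilon))$ (Theorem 6.1).
- **A matching upper bound.** This exponent is attained on every compact submanifold. The constant depends only on $p$ and on derivative bounds for the tangent projector (Theorem 6.2).
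- **Recovery of the missing term on Stiefel manifolds.** For $d\ge\max\{2r,3\}$, tangent information gives $\mathcal O(\epsilon^{-3/2}\log(1/\epsilon))$ complexity on $\mathrm{St}(d,r)$ (Theorem 6.3). This includes spheres, which are locally isometric to $\mathrm{Gr}(d,1)$ up to scale. Local intrinsic geometry therefore does not determine the exponent.

## 2 RELATED WORK

We express all rates in terms of the squared-gradient tolerance. In Euclidean space, stochastic HVPs give $\mathcal O(\epsilon^{-3/2})$ complexity (Arjevani et al., 2020; Tran & Cutkosky, 2022). Arjevani et al. (2020) prove a matching lower bound, and an $\Omega(\epsilon^{-7/4})$ bound for stochastic gradients alone, both stated for zero-respecting methods. Gradient extrapolation attains the exponent $\frac32+\frac1{2p}$ under smoothness of order $p\ge2$ (Cutkosky & Mehta, 2020; He, 2024). On submanifolds, evaluating one sample at two points gives the exponent $3/2$ (Deng & Hu, 2025). To our knowledge, no earlier lower bound separates projected HVPs from Riemannian ones.

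Our lower bound uses hidden valleys, as in deterministic-oracle lower bounds for local search (Vavasis, 1993; Hubáček & Yogev, 2017; Bubeck & Mikulincer, 2020). Ou & Paudice (2027) give recent fixed-dimension results for such oracles. Counting progress along a random chain follows Carmon et al. (2020) and Arjevani et al. (2023). We also use the classical fact that the Veronese embedding $x\mapsto xx^\top$ is a free map (Gromov, 1986). The new parts are a chain with two spatial scales, and an ambient extension that hides its short links from the projected Hessian.

The upper bounds use HVPs at a random point of the step (Zhang et al., 2020) and higher-order kernels (Polyak & Tsybakov, 1990). The Stiefel identity is in the spirit of classical integral representations for trace-free differential operators (Reshetnyak, 1970).

## 3 PRELIMINARIES

### 3.1 NOTATION

Vectors and matrices carry the Euclidean (Frobenius) norm, and derivatives carry the induced operator norms. The symbols $\widetilde{\mathcal O},\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(1/\epsilon)$.

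### 3.2 COMPACT SUBMANIFOLDS

The Riemannian gradient is $\operatorname{grad}f(x)=P_x\nabla f(x)$. The Riemannian Hessian is (Absil et al., 2013)

$$\operatorname{Hess}f(x)[u]=P_x\nabla^2f(x)[u]+P_x\,DP(x)[u]\,\nabla f(x).\tag{3.1}$$

The last term depends only on the normal component of $\nabla f(x)$. Our two main examples are

$$\mathrm{St}(d,r)=\{X\in\mathbb R^{d\times r}:X^\top X=I\},\qquad \mathrm{Gr}(d,1)=\{xx^\top:x\in\mathbb R^d,\ \|x\|=1\}.$$

The tangent vectors at $xx^\top$ are $ux^\top+xu^\top$ with $u\perp x$. The map $x\mapsto xx^\top$ multiplies lengths on the sphere by $\sqrt2$.

### 3.3 STATIONARY POINTS

A random point $\bar x\in\mathcal M$ is *$\epsilon$-stationary* if $\mathbb E\|\operatorname{grad}F(\bar x)\|^2\le\epsilon$. For a decentralized method, $\bar x$ is the metric projection of the average of the local outputs, with ties broken by a fixed rule. Our lower bound does not require consensus, and our algorithm has zero consensus error. Both therefore apply to the joint criterion of Anonymous (2027).

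## 4 PROBLEM AND ASSUMPTIONS

Fix an integer $p\ge1$.

**Assumption 4.1 (Geometry).** *The set $\mathcal M$ is a compact $C^\infty$ embedded submanifold without boundary. Along every unit-speed geodesic $\gamma$, the derivatives of $t\mapsto P_{\gamma(t)}$ of orders $1,\dots,p+1$ have operator norm at most $\kappa$.*

Every such manifold admits some $\kappa$. On $\mathrm{Gr}(d,1)$ we may take $\kappa=3^{p+1}$ for all $d$. Indeed, unit-speed geodesics have the form $e^{t\Omega}Xe^{-t\Omega}$ with $\Omega$ skew and $\|\Omega\|_{\rm op}=1/\sqrt2$. Each derivative of $P_{\gamma(t)}$ takes a commutator with the map $Z\mapsto\Omega Z-Z\Omega$, whose norm is at most $\sqrt2$.

**Assumption 4.2 (Smoothness of order $p$).** *Each $f_i$ is $C^{\max\{p,2\}}$ near $\operatorname{conv}(\mathcal M)$. On $\operatorname{conv}(\mathcal M)$, the function and its derivatives up to that order have norm at most one, and*

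$$\Big\|\nabla f_i(y)-\sum_{j=0}^{p-1}\frac1{j!}\nabla^{j+1}f_i(x)[y-x]^j\Big\|\le\|y-x\|^p.\tag{4.1}$$

**Assumption 4.3 (Noise).** *For $x\in\mathcal M$ and $u\in T_x\mathcal M$, the vectors $\nabla F_i(x;\xi)$ and $\nabla^2F_i(x;\xi)[u]$ are unbiased for $\nabla f_i(x)$ and $\nabla^2f_i(x)[u]$. Their variances are at most $1$ and $\|u\|^2$.*

For $p=2$, these are the objective and noise assumptions of Anonymous (2027), with the constants normalized.

**Definition 4.4 (Oracles).** A query specifies a node $i$, a point $x\in\mathcal M$ and a vector $u\in T_x\mathcal M$. It draws a fresh independent sample $\xi$.

- The *ambient oracle* returns $\nabla F_i(x;\xi)$ and $\nabla^2F_i(x;\xi)[u]$.
- The *tangent oracle* returns $P_x\nabla F_i(x;\xi)$ and $P_x\nabla^2F_i(x;\xi)[u]$.

An algorithm knows $\mathcal M$. It chooses its queries and output as measurable functions of a random seed and all previous answers. Its complexity is the total number of queries over all nodes.

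DPRSHCM uses the ambient oracle. Its ablation DPRSHCM-C, which keeps only the second term of (1.2), uses the tangent oracle.

## 5 HESSIAN-CORRECTED MOMENTUM FROM TANGENT INFORMATION

A *$(b,S)$-correction* is a procedure that takes a node $i$, a point $x$ and a unit tangent vector $u$, makes fresh queries at node $i$, and returns $\widehat H\in T_x\mathcal M$ with

$$\|\mathbb E\widehat H-\operatorname{Hess}f_i(x)[u]\|\le b,\qquad\mathbb E\|\widehat H\|^2\le S^2.$$

We extend it to all $u$ by scaling. By (3.1), one ambient query gives a $(0,\mathcal O(1+\kappa))$-correction. The next two lemmas give substitutes.

**Lemma 5.1 (General correction).** *Under Assumptions 4.1–4.3, for every $h\in(0,1]$, two tangent queries give a $(Ch^p,C/h)$-correction. Here $C$ depends only on $p$ and $\kappa$.*

**Lemma 5.2 (Stiefel correction).** *Let $\mathcal M=\mathrm{St}(d,r)$ with $d\ge\max\{2r,3\}$, and suppose Assumptions 4.2–4.3 hold. For every $h\in(0,1/2]$, at most ten tangent queries give a $(Ch,C\log(1/h))$-correction. Here $C$ is absolute.*

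Algorithm 1 accepts any correction. It averages exactly over the nodes, which is possible on any connected network.

> **Algorithm 1.** Input: $x_0\in\mathcal M$, stepsize $\alpha$, momentum parameter $\tau$, horizon $K$.
>
> Let $m_0$ average $\lceil1/\tau\rceil$ projected stochastic gradients per node at $x_0$. For $k=0,\dots,K-1$:
>
> 1. Let $\gamma_k$ be the geodesic with $\gamma_k(0)=x_k$ and $\gamma_k'(0)=-\alpha m_k$. Set $x_{k+1}=\gamma_k(1)$.
> 2. Each node draws its own uniform $t\in[0,1]$, applies the correction to $(\gamma_k(t),\gamma_k'(t))$, and parallel transports the result to $x_{k+1}$. Let $c_k$ be the average.
> 3. Let $\hat g_{k+1}$ average one fresh projected gradient per node at $x_{k+1}$.
> 4. Set $m_{k+1}=(1-\tau)(\mathcal T_km_k+c_k)+\tau\hat g_{k+1}$, where $\mathcal T_k$ is parallel transport along $\gamma_k$.
>
> Output: a uniformly chosen element of $x_0,\dots,x_{K-1}$.

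**Lemma 5.3 (Complexity of a correction).** *Suppose Assumptions 4.2–4.3 hold, $\|\operatorname{Hess}F\|\le L$ with $L\ge1$, and $n\le\epsilon^{-1/2}$. Given a $(b,S)$-correction using $\mathcal O(1)$ queries, Algorithm 1 with the parameters (A.1) finds an $\epsilon$-stationary point with*

$$\mathcal O\big((L+S)\epsilon^{-3/2}+b\,\epsilon^{-2}\big)$$

*queries, divided evenly among the nodes.*

The three lemmas are proved in Appendix A.

## 6 COMPLEXITY ANALYSIS

### 6.1 LOWER BOUND ON RANK-ONE PROJECTORS

**Theorem 6.1 (Lower bound for the tangent oracle).** *For every integer $p\ge1$ there are $C,\epsilon_0>0$ with the following property. For each $\epsilon\in(0,\epsilon_0]$ there is $d\le C\log(1/\epsilon)$ such that, for every $n$ and every tangent-oracle algorithm on $\mathrm{Gr}(d,1)$ making at most*

$$\frac{\epsilon^{-\frac32-\frac1{2p+2}}}{\log^C(1/\epsilon)}\tag{6.1}$$

*queries, some instance satisfying Assumptions 4.1–4.3 has $\mathbb E\|\operatorname{grad}F(\bar x)\|^2>\epsilon$.*

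*In this instance, all nodes have the sample loss $f(X)+\langle\xi,X\rangle$ with $\xi$ isotropic Gaussian. The conclusion still holds if each query also returns the exact operator $P_X\nabla^2f(X)P_X$.*

The exponent arises as follows. A bump of width $h$ and slope $\sqrt\epsilon$ can be removed from the projected Hessian by storing its second derivative in the normal gradient. This uses up one derivative, so smoothness permits $h^{p+1}\approx\sqrt\epsilon$. We chain about $1/(h\sqrt\epsilon)$ such bumps, and reading each one takes about $1/\epsilon$ noisy gradients. Appendices B and C give the proof.

Because $d$ is logarithmic, the theorem also excludes any smaller exponent with a prefactor polynomial in $d$.

### 6.2 MATCHING UPPER BOUND

**Theorem 6.2 (General submanifolds).** *Suppose Assumptions 4.1–4.3 hold and $n\le\epsilon^{-1/2}$. Algorithm 1 finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-\frac32-\frac1{2p+2}})$ tangent queries, or with $\mathcal O(\epsilon^{-3/2})$ ambient queries. The constants depend only on $p$ and $\kappa$.*

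*Proof.* Apply Lemma 5.3 with $L=1+\kappa$. For the tangent oracle, use Lemma 5.1 with $h=\epsilon^{1/(2p+2)}$. For the ambient oracle, use the correction given by (3.1). □

The ambient rate is that of Anonymous (2027). We include it to show that its constant is uniform over the manifolds of Theorem 6.1. For $p=2$, the two oracles are thus separated by a factor $\widetilde\Omega(\epsilon^{-1/6})$. No finite order of smoothness closes the gap.

### 6.3 STIEFEL MANIFOLDS

**Theorem 6.3 (Stiefel manifolds).** *Let $\mathcal M=\mathrm{St}(d,r)$ with $d\ge\max\{2r,3\}$. Suppose Assumptions 4.2–4.3 hold, $\epsilon\le1/4$ and $n\le\epsilon^{-1/2}$. Algorithm 1 finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-3/2}\log(1/\epsilon))$ tangent queries. The constant is absolute.*

*Proof.* Here $\|DP(X)[u]\|\le2\|u\|$. Apply Lemma 5.3 with $L=3$ and Lemma 5.2 with $h=\sqrt\epsilon$. □

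On the sphere, the projected Hessian misses only a multiple of the identity, which can be recovered by comparing radial and angular derivatives. On $\mathrm{Gr}(d,1)$, the missing term can be any symmetric form.

The projected HVP is itself needed in Theorem 6.3. The next statement covers the other ablation, DPRSHCM-R, which keeps only the first term of (1.2). We do not claim that its exponent is sharp.

**Corollary 6.4 (Ambient gradients alone).** *Under Assumptions 4.2–4.3, the lower bound (6.1) also holds on a unit sphere of dimension $\mathcal O(\log(1/\epsilon))$ when each query returns only $\nabla F_i(x;\xi)$.*

## 7 CONCLUSIONS AND LIMITATIONS

The $\epsilon^{-3/2}$ guarantee of Hessian-corrected momentum cannot be retained, with dimension-free constants, by one-point methods that discard normal information. Under Lipschitz Hessians, their optimal worst-case exponent is $5/3$. On the Stiefel manifolds of Theorem 6.3, at most a logarithm is lost.

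The lower bound lets the dimension grow with $1/\epsilon$ and does not determine the rate on one fixed manifold. It does not cover methods that evaluate a sample at two points. The upper bounds use exact averaging, geodesics and queries away from the iterates, and we have not optimized their communication or arithmetic. It remains open to characterize the embeddings on which tangent information suffices.

## A PROOFS FOR THE UPPER BOUNDS

### A.1 PROOF OF LEMMA 5.3

Choose

$$\tau=\frac{n\epsilon}2,\qquad\frac1\alpha=2\Big(L+\frac b\tau+\frac S{\sqrt{n\tau}}\Big),\qquad K=\Big\lceil\frac{10}{\alpha\epsilon}\Big\rceil.\tag{A.1}$$

Write $g_k=\operatorname{grad}F(x_k)$ and $e_k=\mathbb E\|m_k-g_k\|^2$, so that $e_0\le\tau/n$.

*Step 1: Estimator error.* The integral of the transported Hessian along $\gamma_k$ is $g_{k+1}-\mathcal T_kg_k$. Given the past, the mean of $c_k$ is within $b\alpha\|m_k\|$ of this vector, and its variance is at most $S^2\alpha^2\|m_k\|^2/n$. The vector $\hat g_{k+1}$ is conditionally independent of $c_k$ and unbiased, with variance at most $1/n$. Young's inequality gives

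$$e_{k+1}\le(1-\tau)e_k+\Big(\frac{b^2}\tau+\frac{S^2}n\Big)\alpha^2\,\mathbb E\|m_k\|^2+\frac{\tau^2}n.$$

Summing over $k<K$, dividing by $\tau$ and using (A.1), we obtain

$$\sum_ke_k\le\frac1n+\frac14\sum_k\mathbb E\|m_k\|^2+\frac{K\tau}n.$$

*Step 2: Descent.* Since $L\alpha\le1/2$, Taylor's theorem along $\gamma_k$ gives

$$F(x_{k+1})\le F(x_k)-\frac\alpha2\|g_k\|^2+\frac\alpha2\|m_k-g_k\|^2-\frac\alpha4\|m_k\|^2.$$

Sum this inequality, and use Step 1 and $|F|\le1$. Then

$$\frac1K\sum_k\mathbb E\|g_k\|^2\le\frac4{\alpha K}+\frac1{nK}+\frac\epsilon2\le\epsilon.$$

The number of queries is $\mathcal O(n/\tau+nK)=\mathcal O(nL\epsilon^{-1}+b\epsilon^{-2}+S\epsilon^{-3/2})$. The claim follows from $n\le\epsilon^{-1/2}$. □

### A.2 PROOF OF LEMMA 5.1

Write $f=f_i$. Let $\gamma$ be the geodesic with $\gamma(0)=x$ and $\gamma'(0)=u$, and put $P(t)=P_{\gamma(t)}$. Let $U(t)$ be $P(t)$ followed by parallel transport back to $x$.

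A parallel field $v$ satisfies $v=Pv$ and $Pv'=0$, so $v'=P'v$. Taking adjoints gives $U'=UP'$. Assumption 4.1 therefore bounds the derivatives of $U$, and of $\gamma'=U^*u$, up to order $p+1$. Define

$$g(t)=U\nabla f(\gamma),\qquad A(t)=U\nabla^2f(\gamma)[\gamma'],\qquad B(t)=U'\nabla f(\gamma).$$

Then $g'=A+B$, and $g'(0)=\operatorname{Hess}f(x)[u]$ by (3.1). By (4.1) and Taylor's theorem for $\gamma$ and $U'$, the function $B$ equals a polynomial of degree less than $p$ plus $\mathcal O(|t|^p)$ on $[-1,1]$.

A tangent query at $(\gamma(t),\gamma'(t))$ gives unbiased estimates $\hat g(t)$ and $\hat A(t)$ with second moments at most two. Fix $\psi\in C_c^\infty(-1,1)$ with $\int\psi=1$ and $\int t^j\psi(t)\,dt=0$ for $1\le j<p$. Draw $\zeta$ uniformly from $[-1,1]$ and return

$$\widehat H=\hat A(0)-2\psi(\zeta)\hat A(h\zeta)-\frac2h\psi'(\zeta)\hat g(h\zeta).$$

Its second moment is $\mathcal O(h^{-2})$. Integration by parts gives

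$$\mathbb E\widehat H=A(0)+\int\psi(t)B(ht)\,dt=A(0)+B(0)+\mathcal O(h^p).\qquad\square$$

### A.3 PROOF OF LEMMA 5.2

*Step 1: The missing quantity.* Write $f=f_i$. Since $P_XZ=Z-X\operatorname{sym}(X^\top Z)$, formula (3.1) becomes

$$\operatorname{Hess}f(X)[u]=P_X\nabla^2f(X)[u]+P_X\big(uX^\top\operatorname{grad}f(X)\big)-P_X\big(uX^\top\nabla f(X)\big).$$

One tangent query estimates the first two terms without bias and with bounded second moment.

Split the singular value decomposition of $u$ into at most three pieces $U\Sigma V^\top$, each of rank $\ell\le(d-r)/2$. This is possible because $3\lfloor(d-r)/2\rfloor\ge r$. Each $\Sigma$ is positive diagonal with $\|\Sigma\|\le1$. It suffices to estimate $\Sigma V^\top X^\top\nabla f(X)$ with three queries.

*Step 2: A surface through $X$.* Choose $Q_1,Q_2\in\mathbb R^{d\times\ell}$ such that $[X,Q_1,Q_2]$ has orthonormal columns. For $t\in[0,1]$ and an angle $\theta$, put

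$$Q=Q_1\cos\theta+Q_2\sin\theta,\quad Q'=\partial_\theta Q,\quad C_t=\cos(t\Sigma),\quad S_t=\sin(t\Sigma),$$

$$Y_0=XVC_t+QS_t,\qquad Z=-XVS_t+QC_t,\qquad Y=X(I-VV^\top)+Y_0V^\top.$$

Direct calculation gives $Y^\top Y=I$, $Y^\top Z=Y^\top Q'=0$, and

$$\partial_tY=Z\Sigma V^\top,\quad\partial_\theta Y=Q'S_tV^\top,\quad\partial_tZ=-Y_0\Sigma,\quad\partial_\theta Q'=-Y_0S_t-ZC_t.$$

In particular, $\|\partial_tY\|\le1$ and $\|\partial_\theta Y\|\le t$. With $\theta$ uniform on the circle, define

$$\Lambda(t)=\mathbb E_\theta[Y_0^\top\nabla f(Y)],\qquad N(t)=\mathbb E_\theta[Z^\top\nabla f(Y)],$$

$$H_1(t)=\mathbb E_\theta\big[Z^\top\nabla^2f(Y)[\partial_tY]\big],\qquad H_2(t)=\mathbb E_\theta\big[Q'^\top\nabla^2f(Y)[\partial_\theta Y]\big].$$

Left multiplication by $Z^\top$ or $Q'^\top$ annihilates normal vectors at $Y$. One tangent query at a random $\theta$ therefore estimates any one of $N,H_1,H_2$ without bias. The second moments are at most $2$, $2$ and $2t^2$. Assumption 4.2 also gives

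$$\|\Sigma\Lambda(h)-\Sigma V^\top X^\top\nabla f(X)\|\le2h.\tag{A.2}$$

*Step 3: An exact identity.* Differentiating $N$, and averaging $\partial_\theta(Q'^\top\nabla f(Y))$ over $\theta$, gives

$$N'=H_1-\Sigma\Lambda,\qquad S_t\Lambda+C_tN=H_2.$$

Put $R_t=\Sigma S_t^{-1}$, so that $\|R_t\|_{\rm op}\le2/t$. The two equations imply $(R_tN)'=R_tH_1-R_t^2H_2$ and $\Sigma\Lambda=R_tH_2-C_tR_tN$. Hence

$$\Sigma\Lambda(h)=R_hH_2(h)-C_hR_1N(1)+C_h\int_h^1\big(R_tH_1(t)-R_t^2H_2(t)\big)\,dt.$$

Each of the first two terms has a one-query unbiased estimate with second moment $\mathcal O(1)$. For the integral, draw $t\in[h,1]$ with density $1/(t\log(1/h))$. Estimate one of the two signed summands, chosen by a fair coin, and multiply by $2t\log(1/h)$. This estimate is unbiased, with second moment $\mathcal O(\log^2(1/h))$. Together with (A.2), this proves the lemma. □

## B A HARD FUNCTION IN LOGARITHMIC DIMENSION

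The notation of Appendices B and C is independent of Appendix A. Let $J$ be a large integer and set

$$h=1/J,\qquad\eta=h^{p+1},\qquad B=1/\eta,\qquad k=\lceil8\log_2(1/\eta)\rceil.$$

We write $a\lesssim b$ if $a\le k^Cb$ for a constant $C$ depending only on $p$.

Fix a smooth nondecreasing function $\beta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$\chi(t)=\beta(2-8t),\qquad\omega(t)=\frac1{1+t^2},\qquad\varphi(t)=\frac{t_+^{p+2}}{(1+t_+)^p}.$$

Thus $\chi(t)=1$ for $t\le1/8$ and $\chi(t)=0$ for $t\ge1/4$.

The function has a clock variable and several registers. It decreases along the clock when the registers hold the correct secret keys. Each key gives a weak hint about the next one. A well of width $h$ can only have depth $\mathcal O(\eta)$, so the accumulated depth is periodically passed to a well of width one.

### B.1 THE CLOCK

For $s\in[-5,3B+3]$, define

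$$R(s)=\int_{-2}^s\big(\eta+(1-\eta)\beta(-t)\big)dt,\qquad\Theta(s)=\frac1{\sqrt k}\Big(\cos\frac s{2^j},\sin\frac s{2^j}\Big)_{0\le j<k},$$

and let $\Gamma(s)=R(s)(1,\Theta(s))\in\mathbb R^{2k+1}$. We have $R(s)=s+2$ for $s\le-1$ and $1\le R\le6$ for $s\ge-1$. Also $\eta\le R'\le1$, with $R'=\eta$ for $s\ge0$, and $\|\Gamma\|^2=2R^2$.

**Lemma B.1 (Tubular coordinates).** *There is $\delta\le1/200$ with $\delta\gtrsim1$ such that every $y$ at distance less than $\delta$ from the curve has a unique nearest point $\Gamma(s(y))$. Let $\mathcal U$ be the open set of these $y$ for which $s(y)$ is not an endpoint, and put $\nu(y)=y-\Gamma(s(y))$. On $\mathcal U$, the maps $s$ and $\nu$ are smooth, and their derivatives of orders $1,\dots,p+3$ are $\lesssim1$. Moreover,*

$$\nu\perp\Gamma',\qquad\nabla\|\nu\|^2=2\nu,\qquad\nabla s=\vartheta\,\Gamma'/\|\Gamma'\|^2\quad\text{with }\vartheta\in[1/2,2].$$

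*Proof.* We first show that, for $s<t$,

$$\|\Gamma(s)-\Gamma(t)\|\ge\min\{1,t-s\}/(4\sqrt k).\tag{B.1}$$

If $s\le-3/2$, the first coordinate gives this. Otherwise $R(s),R(t)\ge1/2$, so the left side is at least $\frac12\|\Theta(s)-\Theta(t)\|$. If $t-s\le1$, use the circle $j=0$. If $t-s>1$, use a circle with $(t-s)/2^j\in[1,2]$, which exists because $3B+8\le2^k$.

By (B.1), $\|\Gamma'\|\ge1/(4\sqrt k)$. The derivatives of $\Gamma$ of each fixed order are $\mathcal O(1)$. Take $\delta=k^{-C}$ with $C$ large. Two nearest parameters then differ by at most $8\sqrt k\delta$, and between them

$$\tfrac12\partial_s^2\|y-\Gamma(s)\|^2=\|\Gamma'\|^2-\langle y-\Gamma,\Gamma''\rangle\in\big[\tfrac12\|\Gamma'\|^2,\,2\|\Gamma'\|^2\big].$$

Strict convexity gives uniqueness. The implicit function theorem applied to $\langle y-\Gamma,\Gamma'\rangle=0$ gives $\nabla s=\Gamma'/(\|\Gamma'\|^2-\langle\nu,\Gamma''\rangle)$. The remaining claims follow by differentiation. □

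### B.2 KEYS, WELLS AND HINTS

Let $N=B(J+2)$. The *keys* $a_1,\dots,a_N$ belong to $\{\pm1\}^k$. We add a dummy key with index $0$.

Put $j_b=b(J+2)$. Keys with an index $j_b$ have radius $r_j=1$, and all others have radius $r_j=h$. For $1\le j\le N$, *link* $j$ has length $\ell_j=\max\{r_{j-1},r_j\}$. It occupies the clock interval $[t_{j-1},t_j]$, where $t_j=\ell_1+\dots+\ell_j$. Then $t_{j_b}=3b$. Exactly $BJ$ links have length $h$, and we call them *short*.

There are 18 registers $z_1,\dots,z_{18}\in\mathbb R^k$. Each key $j\ge1$ has a register $\iota(j)$ and a lifetime:

- If $t_j$ is an integer, the lifetime is $[t_j-4,t_j+4]$, and $t_j\bmod9$ selects one of the first nine registers.
- Otherwise the lifetime is $[t_j-4h,t_j+4h]$, and $Jt_j\bmod9$ selects one of the other nine.

Keys sharing a register $\iota$ have disjoint lifetimes and a common radius $\bar r_\iota$. Put $\Delta_0=0$ and $\Delta_j=\|z_{\iota(j)}/r_j-a_j\|$ for $j\ge1$, and write

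$$\chi_j=\chi(\Delta_j),\qquad\tilde\chi_j=\chi(\Delta_j/2),\qquad\omega_j=\omega(\Delta_j).$$

For $1\le j\le N$, let $\bar t_j$ be the midpoint of link $j$, and set

$$\beta_j(s)=\beta\Big(\frac{s-t_{j-1}}{\ell_j}\Big),\qquad\tilde\beta_j(s)=\chi\Big(\frac{|s-\bar t_j|}{4\ell_j}\Big).$$

Thus $\tilde\beta_j=1$ on link $j$. Put $\beta_0=1$, and $\beta_j=0$ for $j>N$. The depths are

$$D(s)=50(R(s)+3),\qquad D_b=\big(D(0)+50\eta(3b-1)\big)(\beta_{j_b}-\beta_{j_{b+1}}),\qquad D_*=D-\sum_{b=0}^BD_b.$$

For $1\le b\le B$, the function $\beta_{j_b}$ rises on $[3b-1,3b]$. Hence, for $s\ge0$,

$$D_*(s)=50\eta\Big(s+1-3\sum_{b=1}^B\beta_{j_b}(s)\Big)\in[0,300\eta].\tag{B.2}$$

Define the wells $V$, the hints $H_j$ and their sum $W$ by

$$V=D_*\sum_{j=0}^N(\beta_j-\beta_{j+1})\chi_j+\sum_{b=0}^BD_b\chi_{j_b},$$

$$H_j=c_H\eta\ell_j\,\tilde\beta_j\,(\tilde\chi_{j-1}\omega_j+\tilde\chi_j\omega_{j-1}),\qquad W=V+\sum_{j=1}^NH_j.$$

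A key $j\ge1$ enters $W(s,\cdot)$ only during its lifetime, so only $\mathcal O(1)$ terms are nonzero near any $s$. We can therefore fix an absolute constant $c_H>0$ such that

$$\sum_j|\partial_sH_j|\le\eta/4.\tag{B.3}$$

We have $V=D$ for $s\le0$, $V=D\chi_N$ for $s\ge3B$, and $W\ge0$ everywhere.

Finally, put $m=20k+1$, $\lambda(s)=\beta(s+4)\beta(3B+2-s)$ and $\sigma=\|\nu(y)\|/\delta$. For $w=(y,z)\in\mathbb R^m$ and $s=s(y)$, define

$$G(w)=\|y\|^2+\sum_{\iota=1}^{18}\varphi\big(\|z_\iota\|-\bar r_\iota\sqrt k\big)-\lambda(s)\big[\chi(\sigma/2)\omega(\sigma)+\chi(\sigma)W(s,z)\big].\tag{B.4}$$

As a function of $y$, the last term is supported in a compact subset of $\mathcal U$. We extend it by zero.

### B.3 GRADIENT AND SMOOTHNESS BOUNDS

**Lemma B.2 (Large gradient away from the last key).** *For every choice of keys, $\Delta_N\ge1$ implies $\|\nabla G(w)\|\gtrsim\eta$.*

*Proof.* The curve passes through $\Gamma(-2)=0$, so $\mathcal U$ contains the open $\delta$-ball about the origin. If $y\notin\mathcal U$, then $\|\nabla_yG\|=2\|y\|\ge2\delta$.

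Now let $y\in\mathcal U$. Write $\partial$ for the derivative along $(\Gamma'(s),0)$, a vector of norm $\mathcal O(1)$. Lemma B.1 gives

$$\partial G=4RR'-\vartheta\lambda'\big[\chi(\sigma/2)\omega(\sigma)+\chi(\sigma)W\big]-\vartheta\lambda\chi(\sigma)\partial_sW.$$

*Step 1: The ends of the curve.* If $s\le-3$, then $\lambda'\ge0$ and $\partial_sW=D'>0$, so $\partial G\le-4$. If $s\ge3B$, then $\lambda'\le0$. Moreover $\partial_sV=0$ because $\chi_N=0$, so (B.3) gives $\partial G\ge3\eta$. From now on $-3<s<3B$, where $\lambda=1$.

*Step 2: Away from the axis.* Motion along $\nu/\|\nu\|$ leaves $s$ fixed. If $1/8\le\sigma\le1/4$, then $-\omega'(\sigma)\ge1/5$ and $\|y\|\le10$. The derivative of $G$ in this direction is then at least $1/(5\delta)-20\ge20$.

If $\sigma>1/4$, then $\partial G=4RR'$. Its absolute value is at least $\delta\eta/4$ unless $|R|<\delta/16$. In that case, the derivative along $\nu/\|\nu\|$ is at least $2\|\nu\|-2\|\Gamma\|\ge\delta/4$.

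*Step 3: Both keys matched, or neither.* Let $\sigma<1/8$, so that $\partial G=4RR'-\vartheta\partial_sW$. By (B.3),

$$\begin{aligned}\partial_sV\ge D'&\implies\partial G\le24R'-25R'+\eta/2\le-\eta/2,\\ s\ge0,\ \partial_sV\le0&\implies\partial G\ge3\eta.\end{aligned}\tag{B.5}$$

The first line covers $s\le0$. Otherwise $s$ lies in some link $j$, where

$$V=D_*\big[(1-\beta_j)\chi_{j-1}+\beta_j\chi_j\big]+\sum_bD_b\chi_{j_b}.$$

On this link, $D_b'\le0$ unless $j_b=j$. If $\chi_{j-1}=\chi_j=1$, it follows that $\partial_sV\ge D_*'+\sum_bD_b'=D'$. If $\chi_{j-1}=\chi_j=0$, it follows that $\partial_sV\le0$. In both cases (B.5) applies.

*Step 4: The remaining states.* In every other case we can write $\{j-1,j\}=\{i',i\}$ with $\chi_{i'}>0$ and $\chi_i<1$. Then $\tilde\chi_{i'}=1$, $i\ge1$ and $\Delta_i>1/8$.

Put $\zeta=z_{\iota(i)}$, and differentiate $G$ in this register along the unit vector parallel to $\zeta-r_ia_i$. No other key uses the register at time $s$. All coefficients in $W$ are nonnegative, and $\chi$ and $\omega$ are nonincreasing on $[0,\infty)$. Every term of $-W$ therefore has nonnegative derivative. So does the $\varphi$ term, because it is nonzero only when $\|\zeta\|>\|r_ia_i\|$.

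If $\Delta_i\le3\sqrt k$, the hint $H_j$ contributes at least $c_H\eta(\ell_j/r_i)|\omega'(\Delta_i)|\gtrsim\eta$.

If $\Delta_i>3\sqrt k$, then $\|\zeta\|>2r_i\sqrt k$. The cosine of the angle between $\zeta$ and $\zeta-r_ia_i$ is then at least $1/3$. Since $\varphi'$ is nondecreasing, the $\varphi$ term contributes at least $\varphi'(h)/3\gtrsim\eta$. □

Put $\Psi(w)=G(w)-\|w\|^2$. We split it into a hidden part and a visible part:

$$\Psi^{\rm h}=-\chi(\sigma)\sum_{j\text{ short}}H_j,\qquad\Psi^{\rm v}=\Psi-\Psi^{\rm h}.$$

Since $\lambda=1$ on the supports of the short hints, $\Psi^{\rm v}$ contains none of them.

**Lemma B.3 (Derivative bounds).** *We have $\Psi^{\rm v}\in C^{p+1}$ and $\Psi^{\rm h}\in C^\infty$. Uniformly in the keys and on $\mathbb R^m$,*

$$|\Psi^{\rm v}(0)|\lesssim1,\qquad\|\nabla^a\Psi^{\rm v}\|\lesssim1\quad(1\le a\le p+1),\qquad\|\nabla^a\Psi^{\rm h}\|\lesssim h^{p+2-a}\quad(0\le a\le p+3).$$

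*Proof.* Only $\mathcal O(1)$ terms are nonzero locally, and Lemma B.1 controls composition with $s$ and $\nu$.

The terms $D_b\chi_{j_b}$, the term $D_*(1-\beta_1)$, and the cutoffs in (B.4) have size $\mathcal O(1)$ and vary on scales $\gtrsim1$. By (B.2), every other term of $W$ has amplitude $\mathcal O(h^{p+1})$, and each differentiation costs a factor $\lesssim1/h$. The short hints have the smaller amplitude $\mathcal O(h^{p+2})$.

It remains to bound $\varphi(\|\zeta\|-\bar r_\iota\sqrt k)-\|\zeta\|^2$. For $\|\zeta\|\le1$, the $a$th derivative of the first summand is $\lesssim\|\zeta\|^{p+2-a}$. For $\|\zeta\|\ge1$, use that $\varphi'(t)-2t_+$ and $\varphi'',\dots,\varphi^{(p+1)}$ are bounded. □

## C PROOF OF THE LOWER BOUND

### C.1 EXTENSION TO THE RANK-ONE PROJECTORS

Let $d=4m$ and $A=\operatorname{diag}(1,\dots,d)/d$. The function $x^\top Ax$ has $d$ critical points on projective space. We insert a copy of $G$, with the same keys, at each one.

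For $i\le2m$, put $\varsigma_i=1$ and $I_i=\{3m+1,\dots,4m\}$. For $i>2m$, put $\varsigma_i=-1$ and $I_i=\{1,\dots,m\}$. Then $\varsigma_i(j-i)/d\in[1/4,1]$ for $j\in I_i$. For $\rho\in(0,1]$ and a unit vector $x$, define

$$w^i(x)=\frac{\operatorname{sgn}x_i}\rho\Big(\sqrt{|j-i|/d}\;x_j\Big)_{j\in I_i},\qquad\Phi(x)=\rho^2\sum_{i=1}^d\varsigma_i\,\beta(12x_i^2-8)\,\Psi(w^i(x)).$$

Define $\Phi^{\rm v}$ and $\Phi^{\rm h}$ in the same way from $\Psi^{\rm v}$ and $\Psi^{\rm h}$. These functions are even and vanish where $\max_ix_i^2\le2/3$. Extend them to $\mathbb R^d\setminus\{0\}$ so that they are homogeneous of degree two.

Lemma B.3 gives $|\Psi(w)|\lesssim1+\|w\|$ and $\|\nabla\Psi\|\lesssim1$. The spherical gradient of $\Phi$ is therefore $\lesssim\rho$. Fix $\rho=k^{-C}$, independently of the keys, so that this gradient has norm at most $1/(2d)$.

For a matrix $X$ with $X_{ii}>1/2$, let $v^i$ be its $i$th column divided by $\sqrt{X_{ii}}$, and put $E^i=X-v^i(v^i)^\top$. Define

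$$f^{\rm v}(X)=\langle A,X\rangle+\sum_i\beta(20X_{ii}-11)\,\Phi^{\rm v}(v^i),$$

$$f^{\rm h}(X)=\sum_i\beta(20X_{ii}-11)\Big[\Phi^{\rm h}(v^i)+\tfrac12\chi\big(\|E^i\|/h\big)\big\langle\nabla^2\Phi^{\rm h}(v^i),E^i\big\rangle\Big].$$

At $X=xx^\top$ we have $v^i=\pm x$ and $E^i=0$. Hence

$$f^{\rm v}(xx^\top)=x^\top Ax+\Phi^{\rm v}(x),\qquad f^{\rm h}(xx^\top)=\Phi^{\rm h}(x).\tag{C.1}$$

We say that $xx^\top$ *touches* key $j\ge1$ if $x_i^2>1/2$ for some, necessarily unique, $i$ and $\Delta_j<1$ at $w^i(x)$.

**Lemma C.1 (Properties of the extension).** *Uniformly in the keys:*

1. *The function $f^{\rm v}+f^{\rm h}$ and its derivatives up to order $p+1$ are $\lesssim1$ on $\operatorname{conv}(\mathrm{Gr}(d,1))$.*
2. *On $\mathrm{Gr}(d,1)$, we have $\|\operatorname{grad}f^{\rm h}\|\lesssim\eta$ and $P_X\nabla^2f^{\rm h}(X)P_X=0$.*
3. *If $X\in\mathrm{Gr}(d,1)$ does not touch key $N$, then $\|\operatorname{grad}(f^{\rm v}+f^{\rm h})(X)\|\gtrsim\eta$.*

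*Proof. Part 1.* On the part of the convex hull where $X_{ii}>1/2$, we have $\|v^i\|\in[1/2,2]$, and the derivatives of $v^i$ and $E^i$ are $\lesssim1$. For $a\le p+1$, the $a$th derivative of $\nabla^2\Phi^{\rm h}$ is $\lesssim h^{p-a}$ by Lemma B.3. The $a$th derivative of $E\mapsto\chi(\|E\|/h)E$ is $\lesssim h^{1-a}$. The $a$th derivative of their inner product is thus $\lesssim h^{p+1-a}\le1$. Lemma B.3 bounds the other terms directly.

*Part 2.* The gradient bound follows from (C.1) and Lemma B.3.

For the Hessian, let $X=xx^\top$. If $\max_ix_i^2<2/3$, then $f^{\rm h}$ vanishes near $X$. Otherwise exactly one summand is present near $X$, and both of its cutoffs equal one. Put $\mathcal H=\nabla^2\Phi^{\rm h}$. Euler's identity $v^\top\mathcal H(v)v=2\Phi^{\rm h}(v)$ shows that, for $X'$ near $X$,

$$f^{\rm h}(X')=\tfrac12\langle\mathcal H(v^i(X')),X'\rangle.$$

Take $u\perp x$ and put $x_t=x+tu$. The corresponding tangent line is

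$$X_t=X+t(ux^\top+xu^\top)=x_tx_t^\top-t^2uu^\top.$$

Its $i$th column is a nonzero multiple of $x_t+\zeta_t$, where $\zeta_t=\mathcal O(t^2)$. The map $\mathcal H$ is invariant under nonzero scaling, so $\nabla^3\Phi^{\rm h}(v)[v,\cdot,\cdot]=0$. By symmetry of the third derivative,

$$x_t^\top\mathcal H(x_t+\zeta_t)x_t=2\Phi^{\rm h}(x_t)+\mathcal O(t^4).$$

Consequently,

$$f^{\rm h}(X_t)=\Phi^{\rm h}(x+tu)-\tfrac12t^2\,u^\top\mathcal H(x)u+\mathcal O(t^3).$$

The quadratic terms cancel. Thus the symmetric form $\nabla^2f^{\rm h}(X)$ vanishes on the tangent space.

*Part 3.* It suffices to bound the spherical gradient of $x^\top Ax+\Phi(x)$. The squared spherical gradient of the first summand is

$$\frac2{d^2}\sum_{i,j}x_i^2x_j^2(i-j)^2\ge\frac2{d^2}\big(1-\max_ix_i^2\big).$$

If $\max_ix_i^2\le3/4$, the choice of $\rho$ leaves a gradient of norm at least $1/(5d)$.

If $x_i^2>3/4$, use the chart $(x_j)_{j\ne i}$, whose inverse has differential of norm at most two. In this chart, the function is $\varsigma_i\rho^2G(w^i(x))$ plus a function of the coordinates outside $I_i$. Its spherical gradient therefore has norm at least $\frac\rho4\|\nabla G(w^i(x))\|$. Lemma B.2 completes the proof. □

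Choose $c_0=k^{-C}$, independently of the keys, so that $f=c_0(f^{\rm v}+f^{\rm h})$ and its derivatives up to order $p+1$ are bounded by one on the convex hull. Give every node the sample loss $f(X)+\langle\xi,X\rangle$, where $\xi$ has independent $\mathcal N(0,d^{-2})$ entries. Assumptions 4.1–4.3 then hold.

### C.2 THE COST OF REACHING THE LAST KEY

Draw the keys independently and uniformly. Let a query at $X$ return $P_X(\nabla f(X)+\xi)$ and the whole operator $P_X\nabla^2f(X)P_X$.

**Lemma C.2 (Query bound).** *For large $J$, there is an integer $q$ with $\eta^{-2}\lesssim q\le\eta^{-2}$ such that any algorithm making $BJq$ queries touches key $N$ with probability at most $3\eta$.*

*Proof.* Distinct points of $\{\pm1\}^k$ are at distance at least two. A point chosen independently of $a_j$ therefore touches key $j$ with probability at most $2^{-k}\le\eta^8$. For large $J$, we also have $BJ\le N\le\eta^{-2}$.

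*Step 1: Truncated objectives.* Obtain $f_l=c_0(f_l^{\rm v}+f_l^{\rm h})$ from $f$ by replacing $\chi_j$ and $\tilde\chi_j$ with zero for every $j>l$. These functions have three properties.

- If $X$ touches no key beyond $l$, then $f=f_l$ on an ambient neighborhood of $X$.
- The function $f_l$ depends only on $a_1,\dots,a_{l+1}$. The key $a_{l+1}$ enters only through the term $\tilde\chi_l\omega_{l+1}$ of $H_{l+1}$. If link $l+1$ is short, then $f_l^{\rm v}$ does not depend on $a_{l+1}$.
- Part 2 of Lemma C.1 holds for $f_l^{\rm h}$, with the same proof.

Fix $\mu=k^C\eta$ bounding $\|\operatorname{grad}f_l^{\rm h}\|$ for all $l$ and all keys, and put $q=\lfloor(d\mu)^{-2}\rfloor$.

Consider a modified experiment with a counter $l$, initially zero. If a query touches key $l+1$, the counter increases by one. The query is then answered using the truncated objective indexed by the updated counter. Call a query a *skip* if it touches a key of index at least $l+2$, where $l$ is the counter before the query. Until the first skip, the modified and true experiments coincide.

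*Step 2: Skips are unlikely.* Consider the event that the counter equals $l$ before a given query. This event, and the query made on it, are determined by $a_1,\dots,a_{l+1}$, the seed and the noise. The later keys remain independent and uniform. The probability of any skip is therefore at most $BJq\cdot N2^{-k}\le\eta^2$.

*Step 3: Short links are slow.* Fix $l$ such that link $l+1$ is short. Condition on $a_1,\dots,a_l$, the seed, and the history up to the query that raises the counter to $l$, excluding its answer. The key $a_{l+1}$ is still uniform.

Compare two ways of producing the next $q$ answers. Experiment 1 uses $f_l$, and experiment 0 uses $c_0f_l^{\rm v}$. Let $\mathcal E$ be the event that one of the next $q$ queries touches key $l+1$. Its probability in the modified experiment equals $\mathbb P_1(\mathcal E)$. In experiment 0 the queries are independent of $a_{l+1}$, so $\mathbb P_0(\mathcal E)\le q2^{-k}\le\eta^6$.

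At any given query, the two experiments return the same projected Hessian. Their gradient answers are Gaussian with covariance $d^{-2}I$ on the tangent space, and their means differ by at most $\mu$. Given the past and $a_{l+1}$, the one-step likelihood ratio thus has second moment at most $\exp(d^2\mu^2)$ in experiment 0. By successive conditioning, the full ratio $\mathcal L$ satisfies

$$\mathbb E_0\mathcal L^2\le\exp(qd^2\mu^2)\le3.$$

The Cauchy–Schwarz inequality gives $\mathbb P_1(\mathcal E)\le\sqrt{3\,\mathbb P_0(\mathcal E)}\le2\eta^3$.

*Step 4: Union bound.* With probability at least $1-\eta^2-2BJ\eta^3\ge1-3\eta$, there is no skip and no short link is passed within $q$ queries. There are $BJ$ short links. On this event the counter does not reach $N$, and no query touches key $N$. □

### C.3 PROOFS OF THEOREM 6.1 AND COROLLARY 6.4

*Proof of Theorem 6.1.* Suppose the algorithm makes fewer than $BJq$ queries, and treat its output $\bar x$ as one more query. Lemmas C.1 and C.2 give a constant $C_1=C_1(p)$ such that, for large $J$,

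$$\mathbb E\|\operatorname{grad}f(\bar x)\|^2\ge k^{-C_1}\eta^2.$$

This expectation includes the keys, so the inequality holds for some fixed choice of them.

For small $\epsilon$, let $J$ be the largest integer for which $k^{-C_1}\eta^2>\epsilon$. Then $\eta>\sqrt\epsilon$, so $d=80k+4=\mathcal O(\log(1/\epsilon))$. Maximality of $J$ gives $\eta\lesssim\sqrt\epsilon$. Therefore

$$BJq\gtrsim\eta^{-3-\frac1{p+1}}\gtrsim\epsilon^{-\frac32-\frac1{2p+2}},$$

which proves (6.1). □

*Proof of Corollary 6.4.* On the unit sphere in $\mathbb R^d$, use

$$f(x)=c_0\big(x^\top Ax+\beta(4\|x\|-1)\Phi(x)\big),$$

with sample loss $f(x)+\langle\xi,x\rangle$ and $\xi\sim\mathcal N(0,d^{-2}I)$. By Lemma B.3, Assumptions 4.2–4.3 hold for a suitable $c_0=k^{-C}$. The proof of Part 3 of Lemma C.1 gives the same lower bound on the Riemannian gradient. On the sphere, the full ambient gradient of $\Phi^{\rm h}$, and of each of its truncations, is $\lesssim\eta$. The proof of Lemma C.2 therefore applies with ambient gradient answers and no Hessian answers. The choice of $J$ is unchanged. □
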